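# A Direct Proof That Local Minima Persist in the Projected Problem of Generalized Benders Decomposition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the theorem of Sahinidis and Grossmann on local minima in generalized Benders decomposition. The theorem states that a local minimizer of a nonlinear program projects to a local minimizer in the space of the complicating variables, if it solves its subproblem uniquely and certain regularity assumptions hold. Of those assumptions, the proof needs only compactness of the subproblem domain and lower semicontinuity of the data. It consists of minimizing one distance function, and the minimum is the exact radius of local optimality in the projected problem. An example also shows that the same authors' one-cut theorem for integer programs needs a condition on the multipliers.

## 1. Introduction

Generalized Benders decomposition (GBD) is a method for problems of the form:

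$$\underset{x,y}{\text{minimize}}\quad f(x,y)\quad\text{subject to}\quad G(x,y)\le 0,\quad x\in X,\quad y\in Y \tag{1}$$

with $X\subset\mathbb R^{n_1}$, $Y\subset\mathbb R^{n_2}$, $f:X\times Y\to\mathbb R$ and $G:X\times Y\to\mathbb R^m$. The method treats the *complicating variables* $y$ in a master problem and leaves $x$ to a subproblem.

Benders (1962) introduced the method for linear subproblems, and Geoffrion (1972) extended it to convex ones. Since a nonconvex problem can have convex subproblems, one might hope that eliminating $x$ also eliminates unwanted local minima. Sahinidis and Grossmann (1990, Theorem 9) showed that these minima survive under natural assumptions. This is their main result on nonconvex problems, and it is the subject of the present paper. Their proof obtains continuity of the feasible-set mapping from a theorem of Hogan (1973). It then applies the maximum theorem of Berge (1963) to control the subproblem solutions as $y$ varies.

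A shorter route is available from later work on related problems. Dempe and Dutta (2012) compared the local minima of a bilevel program with those of its Kuhn-Tucker reformulation. Benko and Mehlitz (2021, Theorem 4.5) made the comparison for general problems with implicit variables, and Stein and Zemkoho (2026) gave a result of this kind in pessimistic bilevel optimization. The standard technique in this literature is an argument by contradiction with sequences. Its adaptation to (1) is the simplest earlier proof known to me.

The proof given here measures the distance from the slice $X\times\{y_0\}$ to the feasible points that improve on a local minimizer $(x_0,y_0)$. The device is classical. It is the usual way to separate a compact set from a closed set (Rudin, 1976, Chapter 4, Exercises 20 and 21), and it serves as a metric form of the tube lemma (Munkres, 2000, Section 26). The contribution is its use for this theorem. No priority is claimed for the weaker hypotheses, which the sequential argument also permits.

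Section 2 defines the projected problem. Section 3 states the theorem and compares the proofs. Section 4 comments on the other principal result of Sahinidis and Grossmann, which concerns integer programs. The complete proof of the theorem is in Appendix A.

## 2. Derivation of the Projected Problem

Eliminating $x$ from (1) leaves the *projected problem*:

$$\underset{y}{\text{minimize}}\quad v(y)\quad\text{subject to}\quad y\in V \tag{2}$$

where

$$v(y)=\inf\{f(x,y):\ G(x,y)\le0,\ x\in X\} \tag{3}$$

and

$$V=\{y\in Y:\ G(x,y)\le 0\ \text{ for some } x\in X\}. \tag{4}$$

The minimization in (3) is the *subproblem* at $y$. A *local minimizer* is a feasible point with a neighborhood in which no feasible point has a strictly smaller objective value. All norms are Euclidean.

For a fixed $y_0\in V$, define the set of *improving points*:

$$B=\{(x,y)\in X\times V:\ G(x,y)\le0,\ f(x,y)<v(y_0)\}. \tag{5}$$

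By the definition of an infimum, every $y\in V$ satisfies

$$v(y)<v(y_0)\quad\Longleftrightarrow\quad (x,y)\in B\ \text{ for some }x. \tag{6}$$

## 3. Application to Nonconvex Optimization

The idea can be seen in the example used by Sahinidis and Grossmann (1990):

$$\min\ -x-y\quad\text{s.t.}\quad xy\le4,\quad 0\le x\le6,\quad 0\le y\le4. \tag{7}$$

The point $(x_0,y_0)=(1,4)$ is a local minimizer with value $v(4)=-5$. Every feasible point with $1\le y\le4$ has $x+y\le 4/y+y\le5$, so all improving points have $y<1$. The improving points $(4/y,y)$, for $2/3\le y<1$, approach the line $y=1$. Hence the segment $[0,6]\times\{4\}$ is at distance exactly 3 from $B$. By (6), no $y$ within distance 3 of $y_0$ has a smaller value of $v$.

In general it is enough to show that this distance is positive, which leads to the following result:

**Theorem 1:** Let $(x_0,y_0)$ be a local minimizer of (1), and assume that:

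- (a) $X$ is compact;
- (b) $f$ and the components of $G$, as functions on $X\times V$, are lower semicontinuous at each point of $X\times\{y_0\}$;
- (c) $x_0$ is the only optimal solution of the subproblem (3) at $y_0$.

Then $y_0$ is a local minimizer of (2).

The proof is given in Appendix A. The only theorem it invokes is that a continuous function attains its minimum on a nonempty compact set.

Theorem 1 contains Theorem 9 of Sahinidis and Grossmann (1990) at full strength. The conclusions are identical, and the hypotheses correspond as follows:

| Hypothesis of their Theorem 9 | Part used here |
|---|---|
| (i) $X$ nonempty, compact and convex | compactness, (a) |
| (ii) $f$ and $G$ continuous on $X\times V$ and convex in $x$ | lower semicontinuity, (b) |
| (iii) a strictly feasible point for the subproblem at $y_0$ | none |
| (iv) $x_0$ the unique subproblem solution | all of it, (c) |

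The same proof gives two further statements, which are verified in Appendix B.

**Corollary 1.1:** Under the assumptions of Theorem 1, if $B$ is nonempty, then

$$r=\min_{x\in X}\ \operatorname{dist}\big((x,y_0),B\big)$$

is the largest radius such that $v(y)\ge v(y_0)$ for all $y\in V$ with $\|y-y_0\|<r$.

**Corollary 1.2:** Let $y_0\in V$, and assume (a) and (b). Then $y_0$ is a local minimizer of (2) if and only if $(x,y_0)$ is a local minimizer of (1) for every optimal solution $x$ of the subproblem at $y_0$.

Corollary 1.2 is the counterpart for (1) of the criterion of Benko and Mehlitz (2021).

**Remark 1.1:** The original proof establishes that the subproblem solutions stay near $x_0$ when $y$ is near $y_0$. This is more than the conclusion requires, and it can fail under (a)-(c). Take $X=Y=[0,1]$, $f=-x$ and $G=xy$. Theorem 1 applies at $(1,0)$, although the subproblem solution jumps from 1 to 0 as soon as $y>0$. Omitting this intermediate claim is what removes the point-to-set mappings, the theorems of Hogan and Berge, convexity and the constraint qualification.

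**Remark 1.2:** The sequential argument, adapted to (1), runs as follows. One denies the conclusion and chooses $y_k\to y_0$ with $v(y_k)<v(y_0)$. One then selects $x_k$ with $(x_k,y_k)\in B$ and extracts a convergent subsequence. Passing to the limit in the constraints and the objective identifies its limit as $x_0$, which contradicts local minimality.

Appendix A replaces the two sequences, the subsequence and the contradiction by the minimum of one explicit function. The hypotheses on $f$ and $G$ are checked at one fixed point at a time, and the optimal radius comes out of the proof. Both arguments rest on the compactness of $X$. The saving over the sequential argument, which is already short, is modest compared with the saving over the original proof.

**Remark 1.3:** Uniqueness cannot be omitted from (c). For $X=[-1,1]$, $Y=[0,1]$, $f=xy$ and $G\equiv-1$, the point $(1,0)$ is a local minimizer and solves its subproblem. Yet $v(y)=-y$ has no local minimum at 0.

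## 4. Application to Integer Programs

Now let $X=\mathbb R^{n_1}$ and $Y=\{0,1\}^{n_2}$. The *relaxation* of (1) allows $y\in[0,1]^{n_2}$, with $f$ and $G$ defined there. In the version of GBD studied by Sahinidis and Grossmann (1990), the subproblem at $y^j$ returns an optimal solution $x^j$ and an optimal multiplier $u^j\ge0$. These define the cut

$$\eta\ \ge\ f(x^j,y)+(u^j)^TG(x^j,y). \tag{8}$$

The master problem minimizes $\eta$ over binary $y$ subject to the accumulated cuts. It supplies the next iterate and a value LBD. The method stops when $\mathrm{UBD}\le\mathrm{LBD}+\epsilon$, where UBD is the best subproblem value found.

Their Theorem 6 asserts that, if the relaxation is convex and has an optimal solution $(x^*,y^*)$ with $y^*$ binary, then the method stops at the master problem following the subproblem at $y^*$. This depends on which optimal multiplier is returned, as the following example shows:

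$$\begin{aligned}\min\ \ &x\\ \text{s.t.}\ \ &x\ge0,\quad x\ge-y_1-y_2,\quad x\ge y_1+y_2-2,\\ &x\ge y_1-y_2-1,\quad x\ge y_2-y_1-1,\quad y\in\{0,1\}^2.\end{aligned} \tag{9}$$

The relaxation is a linear program with value 0, and $(0,y)$ is optimal for every binary $y$. At each such point, one of the four constraints involving $y$ is active. Give that constraint multiplier 1 and all the others multiplier 0. The subproblem Lagrangian is then identically zero, so this multiplier is optimal. Table 1 shows a resulting run for any $0\le\epsilon<1$. Every iterate is optimal, but four cuts are needed.

**Table 1.** GBD applied to the zero-gap problem (9).

| Iteration | $(y_1,y_2)$ | Cut added | UBD | LBD |
|---|---|---|---|---|
| 1 | (0, 0) | $\eta\ge-y_1-y_2$ | 0 | −2 |
| 2 | (1, 1) | $\eta\ge y_1+y_2-2$ | 0 | −1 |
| 3 | (1, 0) | $\eta\ge y_1-y_2-1$ | 0 | −1 |
| 4 | (0, 1) | $\eta\ge y_2-y_1-1$ | 0 | 0 |

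The statement is therefore false if an arbitrary optimal multiplier is allowed. Magnanti and Wong (1981) had already studied the effect of this choice on the strength of Benders cuts.

The proof of Sahinidis and Grossmann takes the returned multiplier $u$ to be an optimal multiplier of the relaxation as well. This means that $u\ge0$ and

$$f(x,y)+u^TG(x,y)\ \ge\ f(x^*,y^*)\qquad\text{for all }x\text{ and all }y\in[0,1]^{n_2}. \tag{10}$$

With this assumption made explicit, their argument reduces to one line. Setting $x=x^j$ in (10) shows that the cut (8) forces $\eta\ge f(x^*,y^*)=v(y^*)\ge\mathrm{UBD}$, so the method stops even for $\epsilon=0$.

## 5. Conclusions

For compact $X$ and lower semicontinuous data, a local minimizer that uniquely solves its subproblem remains a local minimizer after projection. The reason is that the slice through it lies at a positive distance from all improving points. That distance is the radius of local optimality in the projected problem, and no stability theory for the subproblem is needed. The one-cut property of zero-gap integer programs holds when the cut uses an optimal multiplier of the relaxation, and it can fail otherwise.

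## Appendix A: Proof of Theorem 1

**Theorem 1:** Let $(x_0,y_0)$ be a local minimizer of (1). Assume that (a) $X$ is compact, (b) $f$ and the components of $G$, as functions on $X\times V$, are lower semicontinuous at each point of $X\times\{y_0\}$, and (c) $x_0$ is the only optimal solution of (3) at $y_0$. Then $y_0$ is a local minimizer of (2).

**Proof:** Let $B$ be the set (5) of feasible points with objective value below $v(y_0)=f(x_0,y_0)$. If $B$ is empty, $y_0$ is a global minimizer of (2). Otherwise put

$$d(x)=\operatorname{dist}\big((x,y_0),B\big),\qquad x\in X.$$

Local minimality of $(x_0,y_0)$ says that $d(x_0)>0$. For any other $x\in X$, (c) gives

$$f(x,y_0)>v(y_0)\qquad\text{or}\qquad G_i(x,y_0)>0\ \text{ for some } i. \tag{A-1}$$

By (b), this strict inequality persists near $(x,y_0)$ in $X\times V$. It holds at no point of $B$, so again $d(x)>0$.

The function $d$ is continuous by the triangle inequality, so by (a) it has a minimum $r>0$. If $y\in V$ and $v(y)<v(y_0)$, then $(x,y)\in B$ for some $x$, and

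$$\|y-y_0\|=\|(x,y)-(x,y_0)\|\ \ge\ d(x)\ \ge\ r. \tag{A-2}$$

Thus $y_0$ is a local minimizer of (2). ■

## Appendix B: Proofs of Corollaries 1.1 and 1.2

**Proof of Corollary 1.1:** The largest radius in question is

$$R=\inf\{\|y-y_0\|:\ y\in V,\ v(y)<v(y_0)\}.$$

By (A-2), $R\ge r$. Conversely, for $x'\in X$ and $(x,y)\in B$, (6) gives $\|(x,y)-(x',y_0)\|\ge\|y-y_0\|\ge R$. Hence $d(x')\ge R$ for every $x'\in X$, and so $r\ge R$. ■

**Proof of Corollary 1.2:** Suppose that $(x,y_0)$ is a local minimizer of (1) for every optimal $x$, and assume as before that $B$ is nonempty. Then $d(x)>0$ for every optimal $x$. Every other $x\in X$ satisfies (A-1), so the rest of Appendix A applies unchanged.

Conversely, let $y_0$ be a local minimizer of (2), and let $x$ be optimal in (3) at $y_0$. Every feasible $(x',y)$ with $y$ sufficiently near $y_0$ satisfies $f(x',y)\ge v(y)\ge v(y_0)=f(x,y_0)$. Hence $(x,y_0)$ is a local minimizer of (1). ■
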